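# Navigation Systems May Create Multiple Stability Windows and Chaos in Two-Route Traffic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When drivers follow real-time navigation, route choices evolve as quickly as the congestion they cause. Bianchin and Pasqualetti modeled this feedback by coupling link dynamics with the replicator equation, and gave a sufficient condition for convergence in the form of an interval of imitation rates. We construct networks that limit how far such a result can be improved. They have two routes, linear outflows, and strongly monotone latencies. First, we show that the set of rates ensuring global convergence can be exactly $(0,\eta_1]\cup[\eta_2,\eta_3]\cup\dots\cup[\eta_{N-1},\eta_N]$, for any odd $N$ and any increasing endpoints, with only $N+2$ links. Second, we show that, on a forward-invariant set and for all large rates, the amplitudes of the traffic oscillations can follow any inward-pointing vector field on a ball, up to a time rescaling and an arbitrarily small error. In particular, traffic can be chaotic, and it remains so under an ideal navigation system that keeps the two travel times exactly equal.

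## I. INTRODUCTION

Navigation apps direct travelers to the route that is currently fastest. Those travelers then move downstream and change the travel times shown to later users. An operator can influence this loop through the rate at which recommendations are updated, and would like to know which rates are safe and what happens at the others.

Bianchin and Pasqualetti [1] studied these questions in a model where path preferences evolve by imitation. Their main theorem asserts convergence to the Nash equilibrium when the latencies are steep enough and the imitation rate lies in an interval. They present simulations as evidence that the conditions are tight, and they attribute the oscillations at high rates to overreaction. One may therefore hope to complete the theory by locating the exact interval and classifying the motions outside it. We show that the safe rates need not form an interval, and that the motions at high rates can approximate arbitrary dynamics.

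*Related Work.* The closest works are [1] and its precursor [2], which uses passivity. Related models with perturbed best responses are analyzed by timescale separation in [3], [4]. Garjani et al. [5] give a sufficient condition for stability of logit routing on parallel links, and Toso et al. [6] study the destabilizing effect of delayed information. Repeated switches of *local* stability are classical in delay equations [7]. To our knowledge, no earlier work prescribes the set of rates for *global* convergence of a traffic model.

Chaos occurs in two-route games under discrete-time learning [8]. There it is caused by the step size and disappears in continuous time [9]. Competitive population models [10] and replicator dynamics of general matrix games [11] can reproduce arbitrary dynamics, using many interacting species or strategies. Our dynamics are in continuous time, and the underlying game has two strategies and a strictly convex potential.

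Our first proof uses a noncausal multiplier in the manner of Zames and Falb [12]. Our second follows the idea of realizing amplitude equations at a multiple Hopf point, developed for scalar delay equations by Choi and LeBlanc [13] after Faria and Magalhães [14]. Those results allow a general nonlinear feedback and work near an equilibrium. Here the feedback must be a sum of increasing functions of single link densities, and the oscillations are large.

*Contribution.* The contribution is twofold. First, we prescribe the set of globally stabilizing rates exactly, endpoints included, among bounded finite unions of nondegenerate closed intervals whose first member starts at zero (Theorem III.1). Second, we approximately realize any inward-pointing vector field on a ball, for all large rates and on a set of states with nonempty interior (Theorem IV.1). The second construction applies to every routing rule that keeps the two travel times sufficiently close.

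*Organization.* Section II describes the model. Section III treats the stabilizing rates and Section IV treats fast imitation. Section V gives examples, including a chaotic one, and Section VI concludes.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $*$ for convolution, and $\hat\mu(\omega)=\int\mu(t)e^{-i\omega t}dt$. For a multi-index $\alpha$, we let $|\alpha|=\sum_l\alpha_l$ and $r^{2\alpha}=\prod_l r_l^{2\alpha_l}$.

## II. MODEL OF TRAFFIC NETWORK

This section specializes the model of [1] to two routes and introduces the coordinates used in the proofs.

### A. Traffic flows and path selection

One origin is joined to one destination by two routes. Route 1 consists of links $1,\dots,n$ in series, and route 2 is the single link $0$. The exogenous inflow is $\lambda=2$, so the demanded path flows lie in $\Delta=\{y\in\mathbb R^2_{\ge0}:y_1+y_2=2\}$. Link $i$ has density $x_i$ and outflow $a_ix_i$, where $a_i>0$ and $a_0=a_1=1$. Thus
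$$
\dot x_0=y_2-x_0,\qquad \dot x_1=y_1-x_1,\qquad \dot x_k=a_{k-1}x_{k-1}-a_kx_k\quad(k\ge2). \tag{1}
$$
Link $i$ has latency $\ell_i^l(x_i)$. The route latencies are $\ell_1=\sum_{k\ge1}\ell_k^l(x_k)$ and $\ell_2=\ell_0^l(x_0)$. Preferences follow the replicator equation with *imitation rate* $\eta>0$:
$$
\dot y_p=\eta\,y_p(\bar\ell-\ell_p),\qquad \bar\ell=(y_1\ell_1+y_2\ell_2)/2. \tag{2}
$$

**Assumption 1.** Each $\ell_i^l$ is smooth and nonnegative on $\mathbb R_{\ge0}$, with derivative at least $\sigma>0$. □

Such networks satisfy Assumptions 1–3 of [1] and have infinite min-cut capacity. As in [1], outflows and latencies are specified independently.

### B. Coordinates around the equilibrium

Let $x_i^*=1/a_i$, $y^*=(1,1)$, and $\xi_i=x_i-x_i^*$. We specify the latencies through smooth functions $g_1,\dots,g_n$ with $g_k(0)=0$, $\inf g_k'>0$, and $\inf g_1'>1/2$:
$$
\ell_0^l=c_0+\xi_0,\qquad \ell_1^l=c_1+2g_1(\xi_1)-\xi_1,\qquad \ell_k^l=c_k+2g_k(\xi_k)\quad(k\ge2).
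$$
Here $c_0=\sum_{k\ge1}c_k$, and the constants are large enough to make all latencies nonnegative. Then Assumption 1 holds. The steady-state value of $\ell_1-\ell_2$ is strictly increasing in $y_1$ and vanishes at $y_1=1$, so $y^*$ is the unique Nash equilibrium.

For $y\in\operatorname{int}\Delta$, put
$$
v=y_1-1=\tanh z,\qquad D=(\ell_1-\ell_2)/2,\qquad \rho=-(\xi_0+\xi_1)/2 .
$$
Equations (1)–(2) become
$$
\begin{gathered}
\dot\xi_1=v-\xi_1,\qquad \dot\xi_k=a_{k-1}\xi_{k-1}-a_k\xi_k,\qquad \dot\rho=-\rho,\\
\dot z=-\eta D,\qquad D=\sum_{k=1}^n g_k(\xi_k)+\rho .
\end{gathered}\tag{3}
$$
Since $|v|<1$, the densities are bounded and solutions exist for all $t\ge0$.

**Definition II.1 (*Stabilizing rates*).** The set $\mathcal S$ consists of those $\eta>0$ for which every solution with $x(0)\ge0$ and $y(0)\in\operatorname{int}\Delta$ converges to $(x^*,y^*)$. □

## III. THE SET OF STABILIZING IMITATION RATES

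In this section, we show that global convergence can be lost and regained at prescribed rates.

**Theorem III.1 (*Prescribed stability windows*).** Let $N$ be odd, $0<\eta_1<\dots<\eta_N$, and $\sigma>0$. There is a two-route network with $N+2$ links, satisfying Assumption 1 with this $\sigma$, for which
$$
\mathcal S=(0,\eta_1]\cup[\eta_2,\eta_3]\cup\dots\cup[\eta_{N-1},\eta_N]. \tag{4}
$$
One latency is a cubic polynomial and the others are affine. For every $\eta\notin\mathcal S$, the equilibrium is linearly unstable and attracts only a set of initial conditions of measure zero. □

We first describe the network and then prove three lemmas about it. Denote the right side of (4) by $\mathcal T$. Throughout this section, $C$ denotes constants that depend only on $\eta_1,\dots,\eta_N$, and $\epsilon>0$ is sufficiently small in terms of these numbers alone.

Take $n=N+1$, $a_k=1$ for $k\le N$, and $a_{N+1}=\epsilon$. A telescoping sum shows that
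$$
w:=\sum_{k=1}^{N+1}(1-\epsilon)^{k-1}\xi_k\quad\text{satisfies}\quad \dot w=v-\epsilon w .
$$
Define the functions $g_k$ by
$$
D=w+\epsilon\sum_{k=1}^N b_k\xi_k+\xi_1^3+\rho, \tag{5}
$$
with coefficients $|b_k|\le C$ chosen below. Then $g_k'\ge3/4$, so all latencies have slope at least $1/2$. The linear part of the map from $v$ to $D$ has transfer function
$$
G(s)=\frac1{s+\epsilon}+\epsilon\sum_{k=1}^N\frac{b_k}{(1+s)^k}.
$$
We set $F(s)=s/\eta+G(s)$ and write $\theta=\omega^2$.

**Lemma III.2 (*Frequency response*).** The $b_k$ can be chosen so that
$$
F(i\omega)=\frac{\epsilon\,Q(\theta)}{\theta+\epsilon^2}+i\omega\Big(\frac1\eta-K(\theta)\Big), \tag{6}
$$
where $Q$ and $K$ do not depend on $\eta$ and have the following properties.

(a) $K$ is strictly decreasing on $[0,\infty)$, and $Q>0$ on $[0,\eta_1/2]$.

(b) For $\eta\ge\eta_1/8$, there is a unique $\theta_\eta\ge\eta_1/9$ with $K(\theta_\eta)=1/\eta$. Moreover, $Q(\theta_\eta)\ge0$ if and only if $\eta\in\mathcal T$.

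(c) As functions of $u=1/\theta\in[0,9/\eta_1]$, we have $\|Q\|_{C^3}\le C$ and $\|K-u\|_{C^3}\le C\epsilon$. □

*Proof:* Let each $\theta_j$ range over a fixed closed interval centered at $\eta_j$. Take these intervals disjoint and contained in $(\eta_1/2,\infty)$. Define
$$
Q(\theta)=\gamma\prod_{j=1}^N\frac{\theta_j-\theta}{1+\theta},
$$
with $\gamma>0$ chosen so that $Q(-\epsilon^2)=1$. Substituting $\theta=-s^2$ in $(Q(\theta)-1)/(\theta+\epsilon^2)$ gives an even, strictly proper, real rational function. Its only poles are $s=\pm1$, of order at most $N$. It therefore equals
$$
\frac12\sum_{k=1}^N b_k\big[(1+s)^{-k}+(1-s)^{-k}\big].
$$
This defines real numbers $b_k$. They are continuous in $(\epsilon,\theta_1,\dots,\theta_N)$ up to $\epsilon=0$, and hence bounded.

Setting $s=i\omega$ gives the real part of (6). The imaginary part holds with
$$
K(\theta)=\frac1{\theta+\epsilon^2}+\frac{\epsilon B(\theta)}{(1+\theta)^N},
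$$
where $B$ is a polynomial of degree less than $N$ with bounded coefficients. Hence
$$
K'\le-(\theta+\epsilon^2)^{-2}+C\epsilon(1+\theta)^{-2}<0 .
$$
This proves (a), and (c) follows from the formulas for $Q$ and $K$.

Next, $|1/K(\theta_j)-\theta_j|\le C\epsilon$. The continuous map $(\theta_j)_j\mapsto(\eta_j+\theta_j-1/K(\theta_j))_j$ thus sends the product of our intervals into itself. By Brouwer's theorem, we can arrange $K(\theta_j)=1/\eta_j$ for every $j$. The existence and uniqueness of $\theta_\eta$ follow from (a), (c), and $K(\infty)=0$. Since $\theta_\eta$ increases with $\eta$ and $Q$ changes sign exactly at the $\theta_j$, (b) follows. ∎

The real part of (6) is negative on some frequency bands, so passivity does not give convergence. The next lemma corrects this with a small multiplier.

**Lemma III.3 (*Multiplier*).** For each $\eta\in\mathcal T$, there is a real, absolutely continuous function $\mu$ on $\mathbb R$ such that
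$$
\int(1+|t|)\big(|\mu|+|\dot\mu|\big)dt\le C\epsilon\eta,\qquad
\operatorname{Re}\Big[F(i\omega)\,\overline{\Big(1+\frac{\hat\mu(\omega)}{1+i\omega}\Big)}\Big]\ge0\quad\forall\omega. \tag{7}
$$
□

*Proof:* Let $Q_\eta=Q(\theta_\eta)$ if $\eta\ge\eta_1/8$, and $Q_\eta=0$ otherwise. Then $Q_\eta\ge0$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,\eta_1/3]$ and to $1$ on $[\eta_1/2,\infty)$. Set
$$
J=\frac{Q_\eta-Q}{1/\eta-K},\qquad \phi(\omega)=\frac{\epsilon\,\chi(\theta)J(\theta)}{\omega(\theta+\epsilon^2)},\qquad \hat\mu=i(1+i\omega)\phi,
$$
with $\phi=0$ where $\chi=0$. Since $\phi$ is real and odd, $\mu$ is real. By (6), the real part in (7) equals
$$
\frac{\epsilon}{\theta+\epsilon^2}\big[(1-\chi)Q+\chi Q_\eta\big]\ge0 .
$$

We claim that $J$ has $C^2$ norm at most $C\eta$ as a function of $u\in[0,3/\eta_1]$. If $\eta<\eta_1/8$, this follows from $J=-\eta Q/(1-\eta K)$ and $\eta K\le1/2$. Otherwise, cancel the common zero at $u_\eta=1/\theta_\eta$:
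$$
J=\frac{\int_0^1\partial_uQ\big(u_\eta+\tau(u-u_\eta)\big)d\tau}{\int_0^1\partial_uK\big(u_\eta+\tau(u-u_\eta)\big)d\tau}.
$$
The claim now follows from Lemma III.2(c) and $\eta\ge\eta_1/8$.

Consequently, $|\phi|+|\phi'|+|\phi''|\le C\epsilon\eta(1+|\omega|)^{-3}$. By Plancherel's theorem, $(1+t^2)\mu$ and $(1+t^2)\dot\mu$ have $L^2$ norms at most $C\epsilon\eta$. The Cauchy–Schwarz inequality gives the first bound in (7). ∎

**Lemma III.4 (*Ultimate bound*).** For $0<\eta\le\eta_N$, every solution eventually satisfies $|z|\le1$. □

*Proof:* Let $\xi=(\xi_1,\dots,\xi_N)$. After a finite time, $|\xi_k|\le2$ for $k\le N$ and $|\rho|\le\epsilon^2$. From then on, $|D|\le|w|+C|\xi|+\epsilon^2$. Consider
$$
V=\frac{\ln\cosh z}{\eta}+\frac{w^2}2+\frac{\xi_1^4}4-\epsilon v\xi_1+\epsilon M\sum_{k=2}^N(N+1-k)\xi_k^2 .
$$
Its first term is a multiple of the relative entropy used in [1]. The first three terms together have derivative
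$$
-\epsilon w^2-\xi_1^4-\epsilon v\sum_k b_k\xi_k-v\rho .
$$
The derivative of $-v\xi_1$ is $-v^2+v\xi_1+\eta(1-v^2)D\xi_1$. Since $\frac d{dt}\xi_k^2\le\xi_{k-1}^2-\xi_k^2$, the last sum has derivative at most $N\xi_1^2-|\xi|^2$.

Put $E=v^2+w^2+|\xi|^2$. For $M$ large, depending only on the $\eta_j$, Young's inequality gives
$$
\dot V\le-\tfrac\epsilon2E+\epsilon MN\xi_1^2-\xi_1^4+C\epsilon^2\le-\tfrac\epsilon2E+C\epsilon^2 .
$$
Thus $\dot V\le-\epsilon^2$ unless $E\le C\epsilon$. In the latter case, $\ln\cosh z=-\frac12\ln(1-v^2)\le C\epsilon$, and so $V\le C\epsilon/\eta$. It follows that $V\le C\epsilon/\eta$ for all large times. As $V\ge\eta^{-1}\ln\cosh z-2\epsilon$, eventually $\ln\cosh z\le C\epsilon$. ∎

*Proof of Theorem III.1:* Multiplying all latencies by a constant has the same effect as multiplying $\eta$ by it. We may therefore construct the network for the endpoints $2\sigma\eta_j$ and then multiply its latencies by $2\sigma$. So it suffices to treat the network above, for which $\sigma=1/2$.

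*(Case $\eta\notin\mathcal T$)* By Lemma III.2, $F(0)>0$. As $\omega$ increases, $F(i\omega)$ travels through the lower half-plane, crosses the negative real axis at $\theta=\theta_\eta$, and then stays in the upper half-plane. Its argument changes by $-3\pi/2$ in total.

In the closed right half-plane, $F$ has no poles and $F(s)\sim s/\eta$ at infinity. By the argument principle, $F$ has two zeros with positive real part. These are eigenvalues of the linearization of (3).

By the center-stable manifold theorem [15, Thm. III.7], orbits that remain near such an equilibrium lie on a local $C^1$ manifold of positive codimension. Every convergent solution starts in a preimage of this null set under an integer-time map. These maps are local diffeomorphisms, so the union of the preimages is null.

*(Case $\eta\in\mathcal T$)* Fix a solution, and shift time so that $|z|\le1$ and $|\xi_1|\le2$ for $t\ge0$. Then
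$$
|z|\le2|v|,\qquad |z-v|\le|v|^3 .
$$
It suffices to prove $\int_0^\infty v^4<\infty$. Indeed, $\dot v$ is bounded, so this gives $v\to0$, and then (1) gives $x\to x^*$.

Suppose that the integral diverges. Write $\|\cdot\|$ for the norm of $L^4[0,T]$. Write $O(1)$ for quantities bounded as $T\to\infty$, with bounds that may depend on the solution, $\epsilon$, and $\eta$.

We first compare $v$ with $\xi_1$. Up to exponentially decaying terms, $\xi_1,\dots,\xi_N$ and $\epsilon w$ are convolutions of $v$ with probability densities. For large $T$, their norms are therefore at most $2\|v\|$. Differentiating (5) gives $\|\ddot z\|\le C\|v\|$. Integration by parts and Hölder's inequality yield
$$
\|\dot z\|^4=-3\int_0^Tz\dot z^2\ddot z+O(1)\le C\|v\|^2\|\dot z\|^2+O(1).
$$
Hence $\|\dot v\|\le\|\dot z\|\le C\|v\|$ for large $T$. Using $v=\xi_1+\dot\xi_1$, we obtain
$$
\|v\|^4=\int_0^T\xi_1(v^3-3v^2\dot v)+O(1)\le C\|\xi_1\|\,\|v\|^3+O(1).
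$$
For large $T$, it follows that
$$
\|v\|\le C\|\xi_1\|. \tag{8}
$$

We now apply the multiplier. Extend all signals by zero to $t<0$, and put $\psi=\mu*\xi_1$ and $L=D-\xi_1^3$. Multiplying $\dot z/\eta+D=0$ by $v+\psi$ and integrating gives $I_1+I_2+I_3=0$, where
$$
I_1=\int_0^T(v+\psi)\Big(\frac{\dot v}\eta+L\Big),\quad I_2=\int_0^T(v+\psi)\xi_1^3,\quad I_3=\frac1\eta\int_0^T(v+\psi)(\dot z-\dot v).
$$
For a bounded signal $h$ and a kernel $k$ with $\int(1+|t|)|k|<\infty$, Fubini's theorem gives
$$
\big\|\mathbf 1_{[0,T]}(k*h)-k*(\mathbf 1_{[0,T]}h)\big\|_{L^1(\mathbb R)}\le2\sup|h|\int|t||k(t)|\,dt .
$$
Thus, in each integral, we may truncate a signal before convolving it, at a cost of $O(1)$.

For $I_1$, let $v_T$ be $v$ times the piecewise linear cutoff that is supported on $[0,T]$ and equals $1$ on $[1,T-1]$. Up to exponentially decaying terms, $\xi_1$ and $L$ are the responses to $v$ of the stable filters $1/(1+s)$ and $G(s)$. Since $v$ and $\dot v$ are bounded, replacing $v$ by $v_T$ and integrating over $\mathbb R$ changes $I_1$ by $O(1)$. Plancherel's theorem and (7) give
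$$
I_1=\frac1{2\pi}\int\operatorname{Re}\Big[F(i\omega)\,\overline{\Big(1+\frac{\hat\mu}{1+i\omega}\Big)}\Big]|\hat v_T|^2d\omega+O(1)\ge-O(1).
$$

For $I_2$, we have $\int_0^Tv\xi_1^3=\|\xi_1\|^4+O(1)$. The inequalities of Hölder and Young then give
$$
I_2\ge(1-\|\mu\|_{L^1})\|\xi_1\|^4-O(1).
$$

For $I_3$, the term $v(\dot z-\dot v)$ is the derivative of a bounded function of time. Integrating the other term by parts,
$$
I_3=-\frac1\eta\int_0^T(\dot\mu*\xi_1)(z-v)+O(1)\ge-C\epsilon\|\xi_1\|\,\|v\|^3-O(1).
$$

Adding the three bounds and using (7) and (8), we find $(1-C\epsilon)\|\xi_1\|^4\le O(1)$. By (8), $\|v\|$ stays bounded as $T\to\infty$, a contradiction. ∎

Theorem III.1 does not contradict a sufficient condition such as that of [1]. It shows that no condition of the form "$\sigma>\sigma^*$ and $\eta$ lies in an interval" can also be necessary, even if its constants depend on the network. In particular, slowing down the updates of a globally convergent system can make almost every trajectory fail to converge.

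**Remark III.5 (*Number of links*).** For any network of Section II, the linearized transfer function $G$ is stable and strictly proper, has at most $n$ poles, and satisfies $G(0)>0$. The numerator of $\operatorname{Re}G(i\omega)$ is then a nonzero polynomial in $\omega^2$ of degree at most $n-1$. Each positive root determines at most one rate with imaginary eigenvalues. Our network has $N=n-1$ such rates, the largest number possible in this class. □

## IV. TRAFFIC DYNAMICS UNDER FAST IMITATION

We now study the motions at large rates. The flow on route 1 will be close to a sum of $m$ oscillations, whose amplitudes obey an equation of our choice.

**Theorem IV.1 (*Prescribed amplitude dynamics*).** Let $\Omega$ be a closed ball contained in $\{r\in\mathbb R^m_{>0}:\sum_jr_j<1\}$. Let $X:\Omega\to\mathbb R^m$ be continuous and point strictly inward on $\partial\Omega$, and let $\delta>0$. There exist

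- a two-route network with all $a_i=1$ and Lipschitz latencies, satisfying Assumption 1 for some $\sigma>0$,
- positive numbers $\epsilon,\eta_0,\omega_1,\dots,\omega_m$, and
- smooth functions $R(x)\in\mathbb R^m$ and $\vartheta(x)\in(\mathbb R/2\pi\mathbb Z)^m$ on an open set of densities,

such that, for every $\eta\ge\eta_0$, system (1)–(2) has a compact forward-invariant set $\mathcal K_\eta$ with nonempty interior and the following properties.

(i) $R$ maps $\mathcal K_\eta$ onto $\Omega$ and has a continuous right inverse.

(ii) Every solution in $\mathcal K_\eta$ satisfies, for all $t\ge0$,
$$
|\dot R-\epsilon X(R)|\le\epsilon\delta,\qquad|\dot\vartheta_j-\omega_j|\le\delta\omega_j .
$$

(iii) On $\mathcal K_\eta$, both $x_1$ and $y_1$ are within $\delta$ of $1+\sum_jR_j\cos\vartheta_j$.

(iv) On $\mathcal K_\eta$, $|\ell_1-\ell_2|\le\eta^{-1/2}$. □

Any ball can be placed in the stated region by translation and scaling. We may assume that $\delta\le1$ and that $\delta$ is smaller than the inward normal component of $X$ on $\partial\Omega$. Fix a slightly larger concentric closed ball $\Omega'\subset\mathbb R^m_{>0}$ and a number $\kappa>0$ with $\sum_jr_j\le1-3\kappa$ on $\Omega'$. Set
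$$
c=\operatorname{sech}^2\big(1+\operatorname{artanh}(1-\kappa)\big),\qquad\bar\omega=\min\{\kappa,\;c^2\delta^2/256\}. \tag{9}
$$

The proof rests on three lemmas. The first provides positive slopes for which equal travel times leave $m$ oscillations undamped. Its building blocks are the extremal polynomials of the classical secant condition [16].

**Lemma IV.2 (*Undamped modes*).** There are algebraically independent $\omega_1,\dots,\omega_m\in(0,\bar\omega)$ with the following property. For every large $n$, there is a polynomial $P(s)=\sum_{k=1}^n\sigma_ks^{n-k}$ with positive coefficients, $\sigma_1=1$, and $\sigma_2=1/2$, such that $1\pm i\omega_j$ are simple roots and all other roots have real part less than $1$. □

*Proof:* The polynomial $E_L(s)=\sum_{k=0}^L4^{-k}s^{L-k}$ has all its roots on $|s|=1/4$. Choose distinct integers $N_j\ge3$ with $\tan(\pi/N_j)<\bar\omega$, put $L_0=\sum_jN_j$, and let
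$$
P_0(s)=E_{L_0}(s)\prod_{j=1}^m\big(s^{N_j}+\sec^{N_j}(\pi/N_j)\big).
$$
The product over $j$ has degree $L_0$, nonnegative coefficients, and positive leading and constant terms. Hence all coefficients of $P_0$ are positive, and the first two are $1$ and $1/4$. The numbers $1\pm i\tan(\pi/N_j)$ are simple roots, and all other roots have smaller real part.

Move these conjugate pairs slightly along $\operatorname{Re}s=1$ to make the $\omega_j$ algebraically independent. The coefficients remain positive and the first two are unchanged. Multiplying by $E_L$, for any $L\ge1$, gives $P$. ∎

Take $g_k(\xi)=\sigma_k\xi+\epsilon h_k(\xi)$, where $h_1=h_2=0$ and the other $h_k$ are smooth, odd, and compactly supported. For small $\epsilon$, these functions are admissible in Section II-B. Put $q=(\xi_2,\dots,\xi_n)$ and $H(q)=\sum_kh_k(\xi_k)$. The formula for $D$ in (3) gives
$$
\xi_1=-\sum_{k\ge2}\sigma_k\xi_k+\nu,\qquad\nu:=D-\rho-\epsilon H(q). \tag{10}
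$$
Hence $\dot q=Aq+e_1\nu$, where $e_1=(1,0,\dots,0)$ and $A+I$ is the companion matrix of $P$.

Let $\zeta_j=1/(1+i\omega_j)$. The vector $(\zeta_j,\dots,\zeta_j^{n-1})$ is an eigenvector of $A$ for $i\omega_j$. We can therefore write uniquely
$$
q=\operatorname{Re}\sum_{j=1}^mu_j(\zeta_j,\dots,\zeta_j^{n-1})+q_s,\qquad u_j=r_je^{i\vartheta_j}\in\mathbb C,
$$
with $q_s$ in the stable subspace of $A$. If $(\beta_1,\dots,\beta_m,e_s)$ are the corresponding coordinates of $e_1$, then
$$
\dot u_j=i\omega_ju_j+\beta_j\nu,\qquad\dot q_s=Aq_s+e_s\nu. \tag{11}
$$
Each $\beta_j$ is nonzero, because $(A,e_1)$ is controllable. Define
$$
Y_j(r,\vartheta)=-\operatorname{Re}(\beta_je^{-i\vartheta_j})\,H(q)\big|_{q_s=0},
$$
and let $\bar Y(r)$ be the average of $Y$ over $\vartheta$.

**Lemma IV.3 (*Choice of the nonlinearities*).** One can choose $n$ and the $h_k$, polynomial on $[-1,1]$ and independent of $\epsilon$, so that $|\bar Y-X|\le\delta/2$ on $\Omega$. □

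*Proof:* Apply the Stone–Weierstrass theorem to $X_j/r_j$ in the variables $r_l^2$. It shows that $X$ is within $\delta/2$ of a field with components $r_j\sum_{|\alpha|\le M}c_{j\alpha}r^{2\alpha}$. We realize this field exactly.

Choose $n\ge2+2m(M+1)^m$, large enough for Lemma IV.2. For $2\le k\le n-1$, let $h_{k+1}(\xi)=\sum_{p=0}^Mh_{kp}\xi^{2p+1}$ on $[-1,1]$. When $q_s=0$ and $r\in\Omega'$, the number $\xi_{k+1}=\operatorname{Re}\sum_l\zeta_l^ku_l$ lies in that interval. By the multinomial theorem, the average of $e^{-i\vartheta_j}\xi_{k+1}^{2p+1}$ is
$$
\sum_{|\alpha|=p}\gamma_{j\alpha}\Lambda_{j\alpha}^k\,r_jr^{2\alpha},
$$
where
$$
\Lambda_{j\alpha}=\zeta_j\prod_l(1+\omega_l^2)^{-\alpha_l},\qquad\gamma_{j\alpha}=\frac{(2p+1)!}{2^{2p+1}(\alpha_j+1)\prod_l(\alpha_l!)^2}>0 .
$$
It thus suffices to find, for each $p$, real numbers $h_{kp}$ with
$$
\sum_{k=2}^{n-1}h_{kp}\Lambda_{j\alpha}^k=-\frac{c_{j\alpha}}{\beta_j\gamma_{j\alpha}}\qquad(1\le j\le m,\ |\alpha|=p).
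$$
The argument of $\Lambda_{j\alpha}$ determines $j$. Its modulus then determines $\alpha$, by algebraic independence. These nodes are therefore distinct, and they lie in the open lower half-plane. Add the conjugate nodes with the conjugate values. This gives at most $n-2$ distinct nonzero nodes, and Lagrange interpolation provides a real solution. ∎

From now on, all data except $\epsilon$ and $\eta$ are fixed, and the constants in $O(\cdot)$ depend on neither. On $\Omega'$, $Y$ is a trigonometric polynomial in $\vartheta$ with coefficients polynomial in $r$. The $\omega_j$ are rationally independent, so termwise integration gives a smooth $W$ with
$$
\sum_j\omega_j\,\partial_{\vartheta_j}W=\bar Y-Y,\qquad W(r,0)=0 .
$$
Let $|\cdot|_s$ be a quadratic Lyapunov norm for $A$ on its stable subspace. Define
$$
R=r+\epsilon W(r,\vartheta),\qquad\mathcal K=\{q:\ r\in\Omega',\ R\in\Omega,\ |q_s|_s\le\sqrt\epsilon\}.
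$$
The next lemma does not use the replicator equation.

**Lemma IV.4 (*Traffic with balanced travel times*).** Let $\epsilon$ be small, and drive (1) by any measurable $y(t)\in\Delta$. Suppose that $q(0)\in\mathcal K$ and $|\rho(0)|\le\epsilon^2$. As long as $|D|\le\epsilon^2$, the state $q$ remains in $\mathcal K$, property (ii) holds, and
$$
\xi_1=\sum_jR_j\cos\vartheta_j+O(\sqrt\epsilon). \tag{12}
$$
□

*Proof:* On $\mathcal K$, we have $\nu=-\epsilon H(q)|_{q_s=0}+O(\epsilon^{3/2})$. By (11), $\dot r=\epsilon Y+O(\epsilon^{3/2})$ and $\dot\vartheta_j=\omega_j+O(\epsilon)$. The equation for $W$ then gives
$$
\dot R=\epsilon\bar Y(R)+O(\epsilon^{3/2}).
$$
Together with Lemma IV.3, this proves (ii).

For small $\epsilon$, the constraint $r\in\Omega'$ is never active on $\mathcal K$. By (ii) and the choice of $\delta$, $\dot R$ points strictly inward when $R\in\partial\Omega$. Since $\nu=O(\epsilon)$, the norm $|q_s|_s$ strictly decreases when it equals $\sqrt\epsilon$. Thus $q$ cannot leave $\mathcal K$. Finally, (12) follows from (10) and the identity $\sum_{k\ge2}\sigma_k\zeta_j^{k-1}=-1$. ∎

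*Proof of Theorem IV.1:* It remains to show that fast imitation keeps $D$ small. Differentiate the formula for $D$ in (3), using $g_1(\xi)=\xi$ and $g_2(\xi)=\xi/2$. This gives
$$
\dot D=v-\bar v-\tfrac12D, \tag{13}
$$
where
$$
\bar v(q,\rho)=\tfrac12\Big(\rho+\xi_2-\sum_{k\ge2}g_k(\xi_k)\Big)-\sum_{k\ge3}g_k'(\xi_k)(\xi_{k-1}-\xi_k).
$$
For $\epsilon=\rho=0$, this is linear in $q$ and takes the value $1+i\omega_j$ on $(\zeta_j,\dots,\zeta_j^{n-1})$. So, whenever $q\in\mathcal K$ and $|D|,|\rho|\le\epsilon^2$, equation (11) yields
$$
\bar v=\operatorname{Re}\sum_j(1+i\omega_j)u_j+O(\sqrt\epsilon),\qquad
\dot{\bar v}=\operatorname{Re}\sum_ji\omega_j(1+i\omega_j)u_j+O(\sqrt\epsilon). \tag{14}
$$
For small $\epsilon$, it follows that $|\bar v|\le1-\kappa$ and $|\dot{\bar v}|\le2\bar\omega$. Then $\bar z=\operatorname{artanh}\bar v$ satisfies $|\dot{\bar z}|\le2\bar\omega/\kappa\le2$.

Put $\tilde z=z-\bar z$ and
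$$
U=\frac\eta2D^2+\int_{\bar z}^z(\tanh s-\bar v)\,ds-\frac14D\tilde z .
$$
If $|\tilde z|\le1$, the slope of $\tanh$ between $\bar z$ and $z$ lies in $[c,1]$. For $\eta\ge1/c$, we therefore have
$$
\frac c4(\eta D^2+\tilde z^2)\le U\le\eta D^2+\tilde z^2. \tag{15}
$$
Using (13) and $\dot z=-\eta D$,
$$
\begin{aligned}
\dot U&=-\frac\eta4D^2-\frac14\tilde z(v-\bar v)-\tilde z\,\dot{\bar v}+D\Big(\frac{\tilde z}8+\frac{\dot{\bar z}}4\Big)\\
&\le-\frac c4U+2\bar\omega+|D| .
\end{aligned}\tag{16}
$$

By (10), $(q,\rho,D,z)$ are smooth coordinates on the state space. Define the compact set
$$
\mathcal K_\eta=\{q\in\mathcal K,\ |\rho|\le\epsilon^2,\ |\tilde z|\le1,\ U\le c\delta^2/16\}.
$$
By (15), on this set $|\tilde z|\le\delta/2$ and $|D|\le\frac12\eta^{-1/2}$. This proves (iv), and it gives $|D|<\epsilon^2$ for large $\eta$. Moreover, $|\xi_i|\le1-3\kappa+O(\sqrt\epsilon)$ for all $i$, so the densities are positive.

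The constraint $|\tilde z|\le1$ is never active, and $|\rho|$ decreases. Where $U=c\delta^2/16$, (9) and (16) give
$$
\dot U\le-c^2\delta^2/128+\eta^{-1/2}<0
$$
for large $\eta$. Together with Lemma IV.4, this proves forward invariance and (ii).

Property (iii) follows from (12), (14), and $|v-\bar v|\le\delta/2$. For (i), send $r\in\Omega$ to the state with $u_j=r_j$, $q_s=0$, and $\rho=D=\tilde z=0$. Since $W(r,0)=0$, this is a continuous right inverse of $R$. It maps interior points of $\Omega$ to interior points of $\mathcal K_\eta$. ∎

Overreaction is not the cause of these motions. They arise because an excess of vehicles near the entrance of a route can offset a deficit farther downstream, leaving the displayed travel time unchanged.

**Remark IV.5 (*Other navigation rules*).** Lemma IV.4 holds for every routing rule. Starting from the states described there, no rule can both keep $|\ell_1-\ell_2|\le2\epsilon^2$ at all times and bring traffic to equilibrium, since $0\notin\mathcal K$. In particular, by (13), the feasible choice $v=\bar v$ preserves $\ell_1=\ell_2$ exactly. Every driver then enters a currently shortest route, as in the instantaneous equilibria of [17], and the amplitudes still satisfy (ii). □

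## V. ILLUSTRATIVE EXAMPLES

We illustrate the two theorems analytically.

### A. Networks with three and five links

For $N=1$, Lemma III.2 gives $b_1=-1-(1+\epsilon)/\eta_1$. Apart from the mode $\rho$, the linearization has characteristic polynomial
$$
s^3+(1+\epsilon)s^2+\big(\epsilon+\eta(1+\epsilon b_1)\big)s+\eta(1+\epsilon^2b_1).
$$
The Routh–Hurwitz condition reduces to $1+\epsilon+\eta(1+b_1)>0$, that is, $\eta<\eta_1$. Theorem III.1 adds that convergence is global up to and including this threshold.

For $N=3$, we obtain a five-link network with $\mathcal S=(0,1]\cup[100,101]$. All interior trajectories converge at $\eta=100$, and almost none converge if this rate is halved.

### B. Chaotic traffic on two routes

**Corollary V.1 (*Chaos*).** There is a two-route network, with all $a_i=1$ and satisfying Assumption 1, whose flow has positive topological entropy on $\mathcal K_\eta$ for every large $\eta$. Along every solution in $\mathcal K_\eta$, the share of drivers choosing route 1 repeatedly falls below $2\%$ and rises above $98\%$. □

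*Proof:* We use a crossing argument for topological horseshoes (cf. [18]). Take $m=3$, $\Omega\subset\{r_1>0.99\}$, and $\delta\le0.01$. The claim about the shares follows from (ii) and (iii).

Let $\Phi$ be a Smale horseshoe diffeomorphism of a disk, smoothly isotopic to the identity. Thus an interior square $\Sigma$ contains disjoint closed horizontal strips $\Sigma_0$ and $\Sigma_1$. Each image $\Phi(\Sigma_i)$ lies strictly between the lines through the vertical sides of $\Sigma$. One horizontal edge of $\Sigma_i$ is sent strictly above $\Sigma$, and the other strictly below. Let $X$ be the suspension of $\Phi$, with return time one, on a solid torus inside $\Omega$. Extend $X$ smoothly so that it points inward on $\partial\Omega$.

For small $\delta$, property (ii) and Grönwall's inequality show the following. A solution with $R(0)\in\Sigma$ returns transversally to the disk within time $2/\epsilon$, with $R$ uniformly close to $\Phi(R(0))$. The return state depends continuously on the initial state.

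Call a path in $\mathcal K_\eta$ *crossing* if its image under $R$ joins the bottom of $\Sigma$ to the top within $\Sigma$. Such a path exists by (i). By the intermediate value theorem, every crossing path has, for each $i$, a subpath over $\Sigma_i$ whose return image is crossing. By induction, all $2^k$ itineraries of length $k$ occur.

If two of these solutions stay sufficiently close on $[0,2k/\epsilon]$, their accumulated angles around the solid torus stay close. Their corresponding return points are then close, so they visit the same strips. The required closeness does not depend on $k$. Hence there are $2^k$ separated orbits on $[0,2k/\epsilon]$, and the entropy is at least $(\epsilon/2)\ln2$. ∎

The same proof applies to the exactly balanced flow of Remark IV.5, on the set $\{q\in\mathcal K,\ \rho=D=0\}$.

## VI. CONCLUSIONS

Two routes with linear outflows and strongly monotone latencies suffice to produce any finite number of stability windows, at prescribed rates and with the first window starting at zero. They also suffice to approximate arbitrary amplitude dynamics under fast imitation or exact balancing of travel times. An interval characterization of the safe rates, or a simple classification of the oscillations, therefore requires assumptions beyond those of [1].

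The networks are synthetic. In the first construction, the oscillations between consecutive windows have small amplitude. In the second, the oscillations are large, but their modulation is slow and route 1 may have many links. It remains open how few links allow chaos, and whether the same phenomena occur when each latency is tied to its outflow by Little's law.

## REFERENCES

[1] G. Bianchin and F. Pasqualetti, "Navigation systems may deteriorate stability in traffic networks," *IEEE Open J. Control Syst.*, vol. 3, pp. 239–252, 2024. arXiv:2003.10018.

[2] G. Bianchin and F. Pasqualetti, "Routing apps may cause oscillatory congestions in traffic networks," *IEEE Conf. on Decision and Control*, 2020.

[3] G. Como, K. Savla, D. Acemoglu, M. A. Dahleh, and E. Frazzoli, "Stability analysis of transportation networks with multiscale driver decisions," *SIAM J. Control Optim.*, vol. 51, pp. 230–252, 2013.

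[4] G. Como and R. Maggistro, "Distributed dynamic pricing of multiscale transportation networks," *IEEE Trans. Autom. Control*, vol. 67, pp. 1625–1638, 2022.

[5] S. Garjani, A. Cherukuri, B. Jayawardhana, and N. Monshizadeh, "Stability of information-based routing in dynamic transportation networks," arXiv:2601.13066, 2026.

[6] T. Toso, A. Y. Kibangou, and P. Frasca, "Impact on traffic of delayed information in navigation systems," *IEEE Control Syst. Lett.*, vol. 7, pp. 1500–1505, 2023.

[7] K. L. Cooke and Z. Grossman, "Discrete delay, distributed delay and stability switches," *J. Math. Anal. Appl.*, vol. 86, 1982.

[8] T. Chotibut, F. Falniowski, M. Misiurewicz, and G. Piliouras, "The route to chaos in routing games: When is price of anarchy too optimistic?" arXiv:1906.02486, 2019.

[9] F. Falniowski and P. Mertikopoulos, "On the discrete-time origins of the replicator dynamics: From convergence to instability and chaos," arXiv:2402.09824, 2024.

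[10] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, 1976.

[11] G. P. Andrade, R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," *Conf. on Learning Theory*, 2021.

[12] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[13] Y. Choi and V. G. LeBlanc, "Toroidal normal forms for bifurcations in retarded functional differential equations I: Multiple Hopf and transcritical/multiple Hopf interaction," arXiv:math/0505392, 2005.

[14] T. Faria and L. T. Magalhães, "Realisation of ordinary differential equations by retarded functional differential equations in neighbourhoods of equilibrium points," *Proc. Roy. Soc. Edinburgh A*, vol. 125, 1995.

[15] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[16] C. D. Thron, "The secant condition for instability in biochemical feedback control," *Bull. Math. Biol.*, vol. 53, 1991.

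[17] L. Graf, T. Harks, and L. Sering, "Dynamic flows with adaptive route choice," arXiv:1811.07381, 2018.

[18] J. Kennedy and J. A. Yorke, "Topological horseshoes," *Trans. Amer. Math. Soc.*, vol. 353, 2001.
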